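# Lower probabilities that represent acceptance in every context

Claude

*Autonomous unpublished manuscript*

## Abstract

A set function is an acceptance function when the propositions that it rates above their negations form a deductively closed set. Dubois and Prade showed that a belief function can have this property in exactly three ways. We extend their theorem, on finite state spaces, from one belief function to an arbitrary set of probabilities together with all its Bayesian conditionals. Every conditional lower probability is an acceptance function if and only if the states can be arranged in a sequence of blocks, each being a leading state, a tied pair, or a block carrying an antimatroid. For a finite list of rational distributions, this can be tested in polynomial time. For belief functions we give necessary and sufficient conditions on the focal sets, under both Bayes' rule and Dempster's rule. The revision operations obtained from sets of probabilities by Bayes' rule are exactly the consistency-preserving preferential ones. Each such operation on $n$ states is induced by a single coherent lower probability on $2n+1$ states.

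## 1 INTRODUCTION

In the theory of belief revision (Gärdenfors, 1988), an agent's beliefs are closed under deduction both before and after new information arrives. Dubois and Prade (1995) asked which numerical measures of confidence can support such beliefs, if a proposition is accepted whenever it receives more confidence than its negation. They called these measures *acceptance functions*, and their Proposition 7 lists the belief functions of this kind. They also observed that conditioning may destroy closure. A measure for which it never does is called *context-tolerant*.

Two classical families have since been settled. The context-tolerant probabilities are the big-stepped ones, in which each state outweighs all later states together, except that the last two may tie (Snow, 1999; Benferhat, Dubois and Prade, 1999; Dubois, Fargier and Prade, 2004). Dubois, Fargier and Prade (1998) characterized the belief functions that are context-tolerant when $Bel(A\cap C)$ is compared with $Bel(\bar A\cap C)$. For Dempster's rule, which compares plausibilities, they gave generic examples. On the ordinal side, they and Friedman and Halpern (2001) identified acceptance under a partial ordering of events with the preferential inference of Kraus, Lehmann and Magidor (1990). More recently, Flaminio et al. (2025) characterized deductive closure for a single probability with a threshold above one half.

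A belief function is the lower envelope of a special set of probabilities. This paper determines all sets of probabilities on a finite space whose lower envelope is an acceptance function after every Bayesian conditioning. No convexity, closedness or strict positivity is assumed. The three cases found by Dubois and Prade become three kinds of block, which can be stacked in sequence. One of them, the case of a least focal set, grows into an arbitrary antimatroid.

Section 2 fixes the definitions. Section 3 extends the theorem of Dubois and Prade to superadditive measures and prepares the treatment of conditioning. Section 4 proves the main result, Proposition 5. Section 5 treats belief functions, including Dempster's rule. Section 6 identifies the revision operations that arise.

## 2 ACCEPTED BELIEFS IN A CONTEXT

Throughout, $\Omega$ is a *finite* set of states, and we often write $x$ for $\{x\}$. A *confidence measure* on a non-empty set $C\subseteq\Omega$ is an inclusion-monotonic function $g$ on $2^C$ with $g(\emptyset)=0$ and $g(C)=1$. A set $A\subseteq C$ is *accepted* if
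$$g(A)>g(C\setminus A).$$
Supersets of accepted sets are accepted. If intersections of accepted sets are accepted too, $g$ is an *acceptance function*. Equivalently, the accepted sets are the supersets of a non-empty set $K$, the *kernel*. Since $x\in K$ exactly when $C\setminus x$ is not accepted,
$$K=\{x\in C: g(x)\ge g(C\setminus x)\}.\tag{1}$$

Let $\mathcal M$ be any non-empty set of probability measures on $\Omega$. States that have probability zero under every member of $\mathcal M$ play no role, and we assume they have been deleted. A *context* is a non-empty set $C\subseteq\Omega$. For $A\subseteq C$ put
$$g(A\mid C)=\inf\{p(A\mid C): p\in\mathcal M,\ p(C)>0\}.$$
This is Bayes' rule for sets of probabilities, also known as regular extension (Walley, 1991). Infima and suprema of $p(\cdot\mid C)$ always range over the $p\in\mathcal M$ with $p(C)>0$. Note that $g(C\setminus A\mid C)=1-\sup p(A\mid C)$.

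We call $\mathcal M$ *context-tolerant* if $g(\cdot\mid C)$ is an acceptance function for every context $C$. Its kernel is then written $K(C)$. When $\mathcal M$ has one member, this is the notion of Dubois and Prade.

## 3 GENERAL PROPERTIES OF LOWER PROBABILITIES

Each $g(\cdot\mid C)$ is *superadditive*: its value on a disjoint union is at least the sum of its values on the parts. In a single context, nothing more is needed.

**Proposition 1:** Let $g$ be a superadditive confidence measure on $C$, and let $Z=\{x\in C: g(C\setminus x)=0\}$. Then $g$ is an acceptance function if and only if one of the following holds:

i) $g(x)>g(C\setminus x)$ for some $x$; the kernel is then $\{x\}$;

ii) $g(Z)>0$; the kernel is then $Z$;

iii) $g(a)=g(b)=g(C\setminus a)=g(C\setminus b)>0$ for some $a\ne b$; the kernel is then $\{a,b\}$.

Moreover, an acceptance function with $Z\neq\emptyset$ satisfies ii).

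Proof:
> Let $g$ have kernel $K$. By (1), $Z\subseteq K$. If $|K|=1$, then i) holds, and so does ii) when $Z\ne\emptyset$.
>
> Suppose $|K|\ge2$. For distinct $x,y\in K$, monotonicity and (1) give $g(x)\le g(C\setminus y)\le g(y)$. Hence there is a number $k$, the indifference level of Dubois and Prade, with $g(x)=g(C\setminus x)=k$ for all $x\in K$. If $k=0$, then $Z=K$ and ii) holds. If $k>0$, then $Z=\emptyset$. In that case three distinct states $a,b,c\in K$ would give $k=g(C\setminus c)\ge g(a)+g(b)=2k$. So $|K|=2$ and iii) holds.
>
> Conversely, under i) every set containing $x$ is accepted, and so no other set is. Under ii), $g(A)>0$ exactly when $A\supseteq Z$, and $Z\ne\emptyset$, so the accepted sets are the supersets of $Z$. Under iii), let $k$ be the common value. A set has value at least $2k$, exactly $k$, or at most $k$, according as it contains two, one or none of $a,b$. So the accepted sets are those containing both. ∎

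For a belief function with mass assignment $m$, case i) reads $m(x)>Bel(C\setminus x)$. Case ii) says that $Z$ is focal and lies in every focal set. Case iii) says that $\{a\}$ and $\{b\}$ are focal with equal masses and that all other focal sets contain $\{a,b\}$. This is Proposition 7 of Dubois and Prade (1995).

The difficulty is to see how the three cases can coexist across all contexts. The next two propositions connect different contexts.

**Proposition 2:** If $\emptyset\ne A\subseteq D\subseteq C$, then $g(A\mid D)\ge g(A\mid C)$ and $g(D\setminus A\mid D)\le g(C\setminus A\mid C)$.

Proof:
> If $p(D)>0$, then $p(C)>0$ and $p(A\mid D)\ge p(A\mid C)$. This gives the first inequality. If $p(D)=0<p(C)$, then $p(A\mid C)=0$. Therefore $\sup p(A\mid D)\ge\sup p(A\mid C)$, which is the second. ∎

Call a non-empty set $F\subseteq\Omega$ a *limit support* if for every $\varepsilon>0$ there is $p\in\mathcal M$ with
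$$p(\Omega\setminus F)<\varepsilon\,p(x)\quad\text{for all }x\in F.$$
Let $\mathcal F$ be the family of limit supports. It contains the support of every member of $\mathcal M$, and nothing else if $\mathcal M$ is finite.

**Proposition 3:** Let $C$ be a context and $A\subseteq C$. Then $g(A\mid C)>0$ if and only if every $F\in\mathcal F$ that meets $C$ also meets $A$.

Proof:
> Suppose $F\in\mathcal F$ contains $y\in C$ and misses $A$. For each $\varepsilon>0$, some $p\in\mathcal M$ has $p(A)<\varepsilon p(y)\le\varepsilon p(C)$. Hence $g(A\mid C)=0$.
>
> Conversely, suppose $p_n(A\mid C)\to0$ with $p_n\in\mathcal M$. Pass to a subsequence along which $p_n(x)/p_n(C)$ tends to a limit $\rho(x)\in[0,\infty]$ for every $x\in\Omega$. Put $F=\{x:\rho(x)>0\}$. Since $\rho$ sums to 1 on $C$ and vanishes on $A$, the set $F$ meets $C$ and misses $A$. For $x\in F$ we have $p_n(\Omega\setminus F)/p_n(x)\to0$, so $F\in\mathcal F$. ∎

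Let $Z(C)$ denote the set $Z$ of Proposition 1 for $g(\cdot\mid C)$, and put $Z(\emptyset)=\emptyset$. Proposition 3 gives
$$Z(C)=\{x: F\cap C=\{x\}\text{ for some }F\in\mathcal F\},\tag{2}$$
and consequently
$$Z(C)\cap D\subseteq Z(D)\quad\text{whenever }D\subseteq C.\tag{3}$$

## 4 SETS OF PROBABILITIES DEFINING A BELIEF SET IN EVERY CONTEXT

### 4.1 THREE KINDS OF BLOCK

An *antimatroid* on $B$ is a union-closed family of subsets of $B$, containing $\emptyset$ and $B$, in which every non-empty member has an element whose removal leaves a member (Korte, Lovász and Schrader, 1991).

Let $B\neq\emptyset$ and $T$ be disjoint sets of states, and let $R=B\cup T$. We say that $B$ is a *block above* $T$ in each of the following cases.

**(a) Leader.** $B=\{x\}$ and $\inf p(x\mid R)+\sup p(x\mid R)>1$.

**(b) Tied pair.** $B=\{a,b\}$ with $a\neq b$ and, for some $k>0$,
$$\inf p(a\mid R)=\inf p(b\mid R)=k,\qquad \sup p(a\mid R)=\sup p(b\mid R)=1-k.$$

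**(c) Antimatroid block.** Every $F\in\mathcal F$ that meets $T$ contains $B$, and the family $\mathcal A$ of all unions of the sets
$$F\cap B\qquad(F\in\mathcal F,\ F\cap T=\emptyset)$$
is an antimatroid on $B$. We call these sets the *generators* of $\mathcal A$. The empty union is included.

Conditions (a) and (b) restate cases i) and iii) of Proposition 1 in the context $R$. Condition (c) depends only on the limit supports.

Here are three examples on the states $(x,y,z)$.

1. Let $\mathcal M=\{(0.9,\,0.08,\,0.02),\ (0.2,\,0.3,\,0.5)\}$. Then $x$ is a leader above $\{y,z\}$ and $y$ is a leader above $\{z\}$, although the second distribution ranks the states in the opposite order.
2. Let $\mathcal M=\{(0.4,\,0.6,\,0),\ (0.6,\,0.4,\,0),\ (0.4,\,0.4,\,0.2)\}$. Then $\{x,y\}$ is a tied pair above $\{z\}$.
3. Let $\mathcal M=\{(1,0,0),\ (0,0,1),\ (\frac12,\frac12,0)\}$. Then $\Omega$ is an antimatroid block above $\emptyset$.

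**Proposition 4:** Let $B$ be a block above $T$, and let $C\subseteq B\cup T$ meet $B$. Then $g(\cdot\mid C)$ is an acceptance function. Its kernel is $C\cap B$ in cases (a) and (b), and is $\{x: X\cap C=\{x\}\text{ for some }X\in\mathcal A\}$ in case (c).

Proof:
> Case (a) follows from Proposition 2.
>
> In case (b), suppose first that $a,b\in C$. Proposition 2 gives
> $$k\le g(a\mid C)\le g(C\setminus b\mid C)\le k,$$
> and likewise with $a$ and $b$ exchanged. So iii) holds in $C$.
>
> Suppose instead that $C\cap B=\{a\}$. Choose $p_n\in\mathcal M$ with $p_n(b\mid R)\to1-k$. Since $p_n(a\mid R)\ge k$, we have $p_n(C)>0$ and $p_n(T\mid R)\to0$. Thus $p_n(C\setminus a\mid C)\le p_n(T\mid R)/k\to0$. It follows that $g(C\setminus a\mid C)=0<k\le g(a\mid C)$, so i) holds.
>
> In case (c), let $K$ be the set in the statement. If $X\in\mathcal A$ and $X\cap C=\{x\}$, then some generator $F\cap B\subseteq X$ contains $x$. As $F$ misses $T$, we get $F\cap C=\{x\}$. Hence $K\subseteq Z(C)$.
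>
> Now let $F\in\mathcal F$ meet $C$. If $F$ meets $T$, then $F\cap B=B$. Otherwise $F\cap B$ is a generator containing $F\cap C$. In both cases $F\cap B$ belongs to $\mathcal A$ and meets $C$. Remove its elements one at a time, staying in $\mathcal A$, until exactly one element of $C$ remains. That element lies in $F\cap K$.
>
> So every limit support meeting $C$ meets $K$. By (2) this gives $Z(C)\subseteq K$, and by Proposition 3 it gives $g(K\mid C)>0$. Thus ii) holds with kernel $K$. ∎

### 4.2 SETS OF PROBABILITIES WHICH ARE CONTEXT-TOLERANT

These blocks account for every context-tolerant set of probabilities.

**Proposition 5 (main result):** A set $\mathcal M$ of probabilities on a finite set $\Omega$, with null states deleted, is context-tolerant if and only if $\Omega$ has an ordered partition $(B_1,\dots,B_r)$ in which each $B_i$ is a leader, a tied pair or an antimatroid block above $B_{i+1}\cup\dots\cup B_r$. The kernel $K(C)$ is then given by Proposition 4, applied to the first block that meets $C$.

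Proof:
> Sufficiency follows from Proposition 4. For necessity, let $\mathcal M$ be context-tolerant. It is enough to show that every non-empty $R\subseteq\Omega$ contains a block $B$ above $R\setminus B$, since we can then start from $\Omega$ and remove blocks in turn.
>
> If $Z(R)=\emptyset$, then i) or iii) of Proposition 1 holds in $R$. This supplies a leader or a tied pair.
>
> Assume $Z(R)\ne\emptyset$. Let $T$ be the union of all $D\subseteq R$ with $Z(D)=\emptyset$. By (3), $Z(T)=\emptyset$, so $B=R\setminus T$ is non-empty. Every $C$ with $T\subsetneq C\subseteq R$ has $Z(C)\ne\emptyset$. The last sentence of Proposition 1 and Proposition 3 therefore yield:
>
> (∗) if $T\subsetneq C\subseteq R$, every $F\in\mathcal F$ that meets $C$ meets $Z(C)$.
>
> We verify (c). Take $y\in B$. The set $Z(T\cup y)$ is non-empty and, by (3), misses $T$. Hence it equals $\{y\}$. By (2), some limit support contains $y$ and misses $T$. By (∗), every limit support that meets $T$ contains $y$. As $y$ was arbitrary, $B\in\mathcal A$, and every limit support that meets $T$ contains $B$.
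>
> It remains to remove an element from a given non-empty $X\in\mathcal A$. Let $Y$ be maximal among the members of $\mathcal A$ properly contained in $X$, and put $C=R\setminus Y$. Then $T\subsetneq C$. Some generator $F\cap B\subseteq X$ meets $X\setminus Y$, so $F$ meets $C$. By (∗), there is $z\in F\cap Z(C)$. Since $F$ misses $T$, we have $z\in X\setminus Y$.
>
> By (2), there is $F'\in\mathcal F$ with $F'\cap C=\{z\}$. This $F'$ misses $T$, and $z\in F'\cap B\subseteq Y\cup z$. Hence $Y\cup z\in\mathcal A$. Maximality of $Y$ forces $X=Y\cup z$, so $X\setminus z\in\mathcal A$. ∎

**Corollary:** Suppose the numbers $p(x)$, for $p\in\mathcal M$ and $x\in\Omega$, are bounded away from zero. Then $\mathcal M$ is context-tolerant if and only if $\Omega$ is a sequence of leaders, possibly followed by one tied pair.

Proof:
> Here $\mathcal F=\{\Omega\}$. So (c) forces $T=\emptyset$ and $|B|=1$, and such a block is a leader. For a tied pair, the proof of Proposition 4 shows that $\inf p(T\mid R)=0$, which forces $T=\emptyset$. ∎

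When $\mathcal M$ has one member, the corollary is the known characterization by big-stepped probabilities.

### 4.3 RECOGNIZING CONTEXT TOLERANCE

The definition involves exponentially many contexts, whereas the partition has at most $|\Omega|$ blocks.

**Proposition 6:** Context tolerance of a finite list of rational probability distributions is decidable in polynomial time.

Proof:
> Follow the construction in Proposition 5, and reject if a step fails to produce a block. By that proposition and its proof, the procedure succeeds exactly when $\mathcal M$ is context-tolerant. The family $\mathcal F$ is the list of supports, so $Z(R)$ and conditions (a) and (b) are computed directly.
>
> To find $T$, start from $D=R$ and replace $D$ by $D\setminus Z(D)$ until $Z(D)=\emptyset$. By (3), no element of $T$ is ever deleted, so the final set is $T$.
>
> The only part of (c) that needs comment is the removal property. For each generator $G$, start from $Y=\emptyset$ and keep adding states $y\in G\setminus Y$ such that $Y\cup y\in\mathcal A$. This holds exactly when some generator contains $y$ and lies in $Y\cup y$.
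>
> If $\mathcal A$ is an antimatroid, the process reaches $G$. Indeed, $G$ can be listed so that all initial segments belong to $\mathcal A$, and the first listed state outside $Y$ can always be added. Conversely, suppose every generator is reached. Concatenating the resulting lists and skipping repetitions builds any union of generators one state at a time within $\mathcal A$. The last state added is removable. ∎

The computation of $T$ is the familiar peeling procedure for stopping sets in coding theory (Di et al., 2002). Proposition 6 also covers polytopes given by their vertices, because taking the convex hull of $\mathcal M$ does not change $g(\cdot\mid C)$.

## 5 CONDITIONING BELIEF FUNCTIONS

Let $Bel$ be a belief function with mass assignment $m$ and plausibility function $Pl$. Null states are deleted as before, so $Pl(x)>0$ for all $x$.

### 5.1 BAYES' RULE

Take $\mathcal M=\{p: p\ge Bel\}$. For $A\subsetneq C$ we have the formula of Fagin and Halpern (1991) and Jaffray (1992):
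$$g(A\mid C)=\frac{Bel(A)}{Bel(A)+Pl(C\setminus A)}.\tag{4}$$
It remains valid when $Bel(C)=0$. Indeed, every $p\in\mathcal M$ has $p(A)\ge Bel(A)$ and $p(C\setminus A)\le Pl(C\setminus A)$. Both bounds are attained by giving the mass of each focal set to one of its states, chosen in $C\setminus A$ if possible, and otherwise outside $A$ if possible.

**Proposition 7:** The set $\{p:p\ge Bel\}$ is context-tolerant if and only if $\Omega$ can be split into states $x_1,\dots,x_s$ ($s\ge0$) and a non-empty set $T$ with the following properties. Writing $T_i=\{x_{i+1},\dots,x_s\}\cup T$,
$$m(x_i)\,Pl(x_i)>Bel(T_i)\,Pl(T_i)\qquad(1\le i\le s),$$
and one of these two conditions holds:

(α) $T$ has no focal subset, or has a focal subset contained in all its focal subsets;

(β) $T$ contains distinct states $a,b$ with $m(a)Pl(a)=m(b)Pl(b)>0$, and every focal set meeting $T\setminus\{a,b\}$ contains both.

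Proof:
> By (4), the displayed inequality says that $x_i$ is a leader above $T_i$. Also by (4), $Z(C)=\{x\in C:Bel(C\setminus x)=0\}$.
>
> Next, (β) says that $\{a,b\}$ is a tied pair above $T\setminus\{a,b\}$. To see this, note that $m(a)\le Bel(T\setminus b)$ and $Pl(T\setminus a)\ge Pl(b)>0$. Thus $g(a\mid T)=g(T\setminus b\mid T)>0$ exactly when $m(a)=Bel(T\setminus b)>0$ and $Pl(T\setminus a)=Pl(b)$. The last equality means that every focal set meeting $T\setminus\{a,b\}$ contains $b$, and it implies $m(a)=Bel(T\setminus b)$. The same holds with $a,b$ exchanged. Given these conditions, $g(a\mid T)=g(b\mid T)$ reduces to $m(a)Pl(a)=m(b)Pl(b)$.
>
> Assume context tolerance. By Proposition 1, we can remove leaders until the remaining set $T$ satisfies iii) or has $Z(T)\ne\emptyset$. This happens at the latest when $|T|=1$. The first case gives (β). In the second, every focal subset of $T$ contains $Z(T)$. If $Z(T)=T$, then (α) holds. Otherwise ii) and (4) give $Bel(Z(T))>0$, so $Z(T)$ is focal and (α) holds again.
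>
> Conversely, Proposition 4 covers the contexts containing some $x_i$ and, under (β), the subsets of $T$ meeting $\{a,b\}$. A context $C$ with no focal subset has $Z(C)=C$ and satisfies ii). The only contexts left arise under (α) and contain the least focal subset $E$ of $T$. For these, $Z(C)=E$ and $g(E\mid C)>0$. ∎

### 5.2 DEMPSTER'S RULE

Under Dempster's rule, $A\subseteq C$ is accepted in context $C$ when $Pl(A)>Pl(C\setminus A)$. Closure in every context then means that $Pl$ is context-tolerant in the original sense of Dubois and Prade (1995, Section 5). Dubois, Fargier and Prade (1998) proposed applying the three-case theorem to the Dempster conditionals, and obtained examples in this way. The same method gives a complete description.

Let $t_1>\dots>t_r$ be the values of $Pl$ on singletons. Put $L_i=\{x:Pl(x)=t_i\}$ and $U_i=L_{i+1}\cup\dots\cup L_r$.

**Proposition 8:** All Dempster conditionals of $Bel$ are acceptance functions if and only if, for every $i$:

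1. $t_i>Pl(U_i)$;
2. if $|L_i|\ge2$, every focal set that meets $U_i$ contains $L_i$;
3. if $|L_i|\ge3$, every focal set that meets $L_i$ contains $L_i$.

The kernel in context $C$ is then $C\cap L_i$, where $L_i$ is the first level meeting $C$.

Proof:
> For necessity, apply Proposition 1 to the Dempster conditional on $R=L_i\cup U_i$. Its focal sets are the non-empty traces on $R$ of the original focal sets.
>
> In case i), $Pl(x)>Pl(R\setminus x)$, so $L_i=\{x\}$ and condition 1 holds. In case ii), $Z$ is a trace contained in all traces. Then $Pl(z)=Pl(R)>Pl(R\setminus Z)$ for $z\in Z$, so $L_i=Z$ and conditions 1–3 hold. In case iii), the traces are $\{a\}$ and $\{b\}$, with equal masses, and possibly supersets of $\{a,b\}$. Then $Pl(a)=Pl(b)>Pl(R\setminus\{a,b\})$, so $L_i=\{a,b\}$ and conditions 1 and 2 hold.
>
> For sufficiency, let $K=C\cap L_i$ be as stated. It is accepted, since $Pl(K)\ge t_i>Pl(C\setminus K)$. It remains to show that $Pl(C\setminus x)\le t_i$ for each $x\in K$, for then no set omitting $x$ is accepted. If $K=\{x\}$, this follows from condition 1. Otherwise choose $y\in K\setminus x$. By conditions 2 and 3, every focal set meeting $C\setminus x$ contains $y$. Hence $Pl(C\setminus x)\le Pl(y)=t_i$. ∎

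Thus, whenever Dempster's rule preserves deductive closure in all contexts, it selects the most plausible states of a fixed ranking and is an AGM revision.

Dempster's rule extends to compact sets of probabilities as *maximum-likelihood conditioning*: retain the members that maximize $p(C)$, condition them on $C$, and take the lower envelope (Gilboa and Schmeidler, 1993). Unless P = NP, Proposition 6 has no counterpart for this rule.

**Proposition 9:** Given two rational distributions, it is coNP-complete to decide whether all their maximum-likelihood conditionals are acceptance functions.

Proof:
> A failing context can be checked in polynomial time by Proposition 1. For hardness, use the NP-complete form of subset sum which asks whether integers $d_1,\dots,d_n$ have a non-empty subfamily with sum zero. Put $N=1+\sum|d_j|$ and $W=4^{n+1}N$. Define $p$ and $q$ by normalizing the following weights, which have equal totals.
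>
> | | $x_j$ $(1\le j\le n)$ | $a$ | $b$ | $z$ |
> |---|---|---|---|---|
> | $p$ | $4^jN$ | $2W$ | $W$ | $5W$ |
> | $q$ | $4^jN+d_j$ | $W$ | $2W$ | $5W-\sum d_j$ |
>
> In each row, every weight exceeds the sum of all smaller ones. So i) holds in $C$ whenever the retained distributions agree on the heaviest state of $C$. They disagree only if $C=\{a,b\}\cup X$, with $X\subseteq\{x_1,\dots,x_n\}$, and both are retained. Both are retained exactly when $\sum_{x_j\in X}d_j=0$.
>
> If $X=\emptyset$, then iii) holds. If $X\neq\emptyset$ has sum zero, put $k=p(b\mid C)$ and $e=p(X\mid C)$, so that $0<e<k$. The lower envelope gives $k$ to each of $a,b$, and gives $k+e$ to each of $C\setminus a$ and $C\setminus b$. Thus $C\setminus a$, $C\setminus b$ and $\{a,b\}$ are all accepted, although their intersection is empty. ∎

## 6 REVISION OPERATIONS INDUCED BY LOWER PROBABILITIES

We return to Bayes' rule. Let $K$ assign a non-empty set $K(C)\subseteq C$ to each context, and read $K(C)\subseteq A$ as "$A$ is believed after revision by $C$". On a finite space, this relation is preferential exactly when, for all contexts $D\subseteq C$,

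(K1) $K(C)\cap D\subseteq K(D)$;

(K2) if $K(C)\subseteq D$, then $K(D)=K(C)$

(see Lehmann, 2001). These maps are the path-independent choice functions. Their correspondence with antimatroids is known (Koshevoy, 1999; Monjardet and Raderanirina, 2001), and Marti (2020) uses it in conditional logic. The sets $F$ in the next proof come from that correspondence. A *coherent lower probability* is a set function that is the lower envelope of some set of probabilities.

**Proposition 10:** Let $|\Omega|=n$ and let $K$ be as above. The following are equivalent:

1. $K$ satisfies (K1) and (K2);
2. $K$ is the kernel map of a context-tolerant set of probabilities on $\Omega$;
3. there is a coherent lower probability $g_0$, on a set of $2n+1$ states containing $\Omega$, such that $\{p:p\ge g_0\}$ is context-tolerant and has kernel $K(C)$ in every context $C\subseteq\Omega$.

Proof:
> For 3 ⇒ 2, condition on $\Omega$ every $p\ge g_0$ with $p(\Omega)>0$.
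>
> For 2 ⇒ 1, equation (1) and Proposition 2 give (K1). If $K(C)\subseteq D\subseteq C$, Proposition 2 shows that $K(C)$ is accepted in $D$. Hence $K(D)\subseteq K(C)$, and (K1) gives equality.
>
> For 1 ⇒ 3, write $\Omega=\{1,\dots,n\}$. Say that $E\subseteq\Omega\setminus i$ *defeats* $i$ if $i\notin K(E\cup i)$. Add states $z_0,\dots,z_n$, and put $c_i=4^{-i}$ and $\delta=c_n/(2n+2)$. Let $\mathcal M$ consist of the probabilities that satisfy, for $1\le i\le n$,
> $$p(z_i)\ge c_i-\delta,\qquad p(z_i)+p(i)\le c_i,\qquad p(z_i)+p(E)\ge c_i\ \text{ whenever $E$ defeats $i$}.$$
> The set $\mathcal M$ is non-empty: give $c_i$ to each $z_i$ with $i\ge1$, and the rest to $z_0$. Each constraint bounds the probability of an event, so $\mathcal M=\{p:p\ge g_0\}$ for its lower envelope $g_0$. The constraints imply $p(i)\le\delta$, and
> $$p(i)\le p(E)\quad\text{whenever $E$ defeats $i$.}\tag{5}$$
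>
> *Contexts containing an added state.* Every $p\in\mathcal M$ has $p(z_0)\ge1-\sum_{i=1}^n c_i>2/3$. For $i\ge1$,
> $$p(\{z_{i+1},\dots,z_n\}\cup\Omega)<c_i/3+n\delta\le c_i-\delta\le p(z_i).$$
> So $z_0,\dots,z_n$ are successive leaders, and Proposition 4 applies.
>
> *Contexts $C\subseteq\Omega$.* Let $x\in K(C)$. Choose $D$ maximal with $C\subseteq D\subseteq\Omega$ and $x\in K(D)$. Put $F=(\Omega\setminus D)\cup x$, so that $F\cap C=\{x\}$.
>
> Every $y\in F$ belongs to $K(D\cup y)$. This is clear for $y=x$. For $y\notin D$, the contrary would give $K(D\cup y)=K(D)\ni x$ by (K2), against maximality. By (K1), no subset of $D\setminus x$ defeats $y$. In other words, every set that defeats a member of $F$ meets $F$.
>
> Set $p(i)=\delta$ on $F$ and $p(i)=0$ on $\Omega\setminus F$. Set $p(z_i)=c_i-p(i)$ for $i\ge1$, and give the remaining mass to $z_0$. The property just proved shows that $p\in\mathcal M$. Since $p(x\mid C)=1$, we obtain $K(C)\subseteq Z(C)$. Taking $C$ to be a singleton also shows that no state is null.
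>
> By (K2), $K(C)$ defeats every $y\in C\setminus K(C)$. So (5) gives $p(C)\le n\,p(K(C))$ for all $p\in\mathcal M$, that is, $g(K(C)\mid C)\ge1/n$. No state outside $K(C)$ can then belong to $Z(C)$. Hence $Z(C)=K(C)$ and ii) of Proposition 1 holds. ∎

Example 3 of Section 4.1 shows what is gained by Bayes' rule. There,
$$K(\{x,y\})=\{x\},\qquad K(\{y,z\})=\{y,z\},\qquad K(\{x,z\})=K(\Omega)=\{x,z\}.$$
No confidence measure $h$ yields these kernels by comparing $h(A\cap C)$ with $h(\bar A\cap C)$, since that would require $h(x)>h(y)=h(z)=h(x)$.

The same example shows that added states cannot always be avoided in statement 3. Suppose $\{p:p\ge g_0\}$ on $\{x,y,z\}$ had these kernels. By Proposition 5, $\Omega$ would be a single antimatroid block, so $Z(\Omega)=\{x,z\}$. Then $g_0$ would vanish on all sets not containing $\{x,z\}$. Also $g_0(\{x,z\})<1$, because $y$ is not null. So $(0,\varepsilon,1-\varepsilon)$ would dominate $g_0$ for small $\varepsilon>0$, and $x$ would not be accepted in the context $\{x,y\}$.

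## 7 CONCLUDING REMARKS

Dubois and Prade ended their paper with the expectation that the acceptance functions useful for revision stay close to possibility measures. Proposition 8 confirms this for plausibility functions under Dempster's rule: the revision is always that of a possibility ranking. Their expectation concerned conditioning by restriction, and it does not carry over to Bayesian conditioning of lower probabilities, where every preferential revision that preserves consistency occurs. Proposition 5 shows where this freedom lies. Leaders and tied pairs only rank states, so every departure from a ranking takes place inside an antimatroid block.

All the results assume a finite state space, and we have not determined what replaces the ordered partition on an infinite algebra of events. We also do not know how far the $n+1$ added states of Proposition 10 can be reduced.
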